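# Irrelevant covariates and spurious selection bias in the Heckman selection model

Claude

*Autonomous unpublished manuscript*

## Abstract

When no exclusion restriction is known, the Heckman model is often fitted with every candidate covariate in both equations. This fit is also the starting point of the adaptive Lasso. We ask whether irrelevant covariates can make it report selection bias that does not exist. We consider $p=o(n)$ normal covariates and a selection index whose variance tends to zero. Near zero, the profile log-likelihood of the error correlation $\rho$ is then asymptotically a polynomial of degree six, in which overfitting acts as a negative ridge penalty of size $p^2/n$. For $p\gg n^{2/3}$, the likelihood ratio test of a true hypothesis $\rho=0$ is governed by the limit $F$ of the probit likelihood ratio statistic divided by $p$. If $F>2$, the test statistic converges to $F/(F-2)$ times a $\chi_1^2$ variable. If $F\le 2$, the test rejects with probability tending to one. Limit laws for smaller $p$ show that the exponent $2/3$ is sharp. For $p\gg n^{2/3}$, an explicit ridge penalty on $\rho$ removes the leading error of the estimator, both under the null hypothesis and under local alternatives.

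**Keywords** Non-random selection · Exclusion restriction · Likelihood ratio test · Singular information · Many covariates

## 1 Introduction

An outcome is subject to selection bias when the chance of observing it depends on its unexplained part. The model of Heckman (1979) measures this dependence by a correlation $\rho$ between the errors of an outcome equation and a selection equation. Ideally, some variable is known to enter the selection equation alone. Often none is known, and all available covariates are placed in both equations.

Ogundimu (2022) addressed this situation with an adaptive Lasso. Its weights, and its quadratic approximation to the likelihood, come from the maximum likelihood estimator (MLE) of the full model, and $\rho$ is left unpenalized. The accompanying theory assumes a fixed dimension and nonsingular information. In the application to ambulatory expenditures, the *P*-value for selection bias fell from 0.380 to 0.039 after regularization. This sensitivity prompts a question about the full fit. Irrelevant covariates are expected to cost precision, but can they also create evidence of selection bias?

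Earlier theory for the difficult part of the parameter space keeps the number of covariates fixed. Lee and Chesher (1986) noted that the information can be singular at $\rho=0$, and Rotnitzky et al. (2000) derived the resulting rates and likelihood ratio limits. Jin and Lee (2018) studied penalized estimation at such points. Song (2026) obtained the minimax rate $n^{-1/3}$ for the outcome slopes in fixed dimension, using an estimator based on pairwise tests. Tests for selection bias under collinearity were compared by simulation in Nawata and McAleer (2001) and Yamagata and Orme (2005). The latter found that the likelihood ratio test stays powerful when the two-step test does not.

A separate literature treats growing dimension in regular models. Portnoy (1988) justified the usual likelihood ratio approximation in exponential families for $p=o(n^{2/3})$. Sur et al. (2019) found a rescaled chi-square limit for logistic regression when $p/n$ has a positive limit. Cattaneo et al. (2019) studied the bias that many first-stage covariates cause in two-step estimators.

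We show that the combination of many covariates and nearly singular information has a different effect. For normal covariates, weak selection effects and $n^{2/3}\ll p\ll n$, the likelihood ratio for the single parameter $\rho$ is inflated although $p/n\to0$. The inflation becomes infinite at an explicit threshold, beyond which the MLE takes one of two spurious values of opposite sign. The threshold depends on a first-stage statistic, much as in instrumental variable regression (Stock and Yogo 2005). We are not aware of an earlier result of this kind for selection models.

Section 2 sets out the model, and Sect. 3 defines the profile likelihood and a penalized estimator of $\rho$. The asymptotic results are stated in Sect. 4 and evaluated numerically in Sect. 5. Section 6 discusses their scope. All proofs are in the Appendix.

## 2 Sample selection model

Let $x_i=(1,x_{i1},\dots,x_{ip})^T$ and
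$$Y_i^*=\beta^Tx_i+\sigma u_{1i},\qquad S_i^*=\gamma^Tx_i+u_{2i},\qquad i=1,\dots,n,$$
where $(u_{1i},u_{2i})$ is standard bivariate normal with correlation $\rho$. We observe $x_i$ and $S_i=I(S_i^*>0)$, together with $Y_i=Y_i^*$ for the $m$ units with $S_i=1$. Write $\psi=\log\Phi$, so that $\Lambda=\psi'$ is the inverse Mills ratio, and let $\sum'$ denote summation over the selected units. With $z_i=(Y_i-\beta^Tx_i)/\sigma$, the log-likelihood is, up to a constant,
$$l=\sum_{S_i=0}\psi(-\gamma^Tx_i)+{\sum}'\Big\{-\log\sigma-\frac{z_i^2}{2}+\psi\Big(\frac{\gamma^Tx_i+\rho z_i}{\sqrt{1-\rho^2}}\Big)\Big\}.\tag{1}$$
For fixed $\rho$, it is concave in $(\gamma,\beta/\sigma,1/\sigma)$ (Olsen 1982).

True values carry the subscript $0$. The covariates are centred, $a$ is the true selection intercept, and $g=\operatorname{Var}(\gamma_0^Tx_i)$ measures the strength of the selection effects. Define
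$$\pi=\Phi(a),\qquad J=\frac{\phi(a)^2}{\pi(1-\pi)},\qquad \kappa=\frac{\pi\Lambda''(a)^2}{12}>0,$$
$$v=\frac{p}{nJ},\qquad G=g+v,\qquad F_n=\frac Gv.$$
The fitted probit index has variance close to $G$, of which $v$ is estimation noise. Adding irrelevant covariates increases $v$ and leaves $g$ unchanged.

## 3 Profile likelihood and a penalty for the correlation

Let $L(\rho)$ be the supremum of (1) over $(\beta,\gamma,\sigma)$. The MLE $\hat\rho$ maximizes $L$ over the whole interval $(-1,1)$, with ties broken at random. The likelihood ratio statistic for selection bias is
$$\mathrm{LR}=2\{\sup_\rho L(\rho)-L(0)\}.$$
We write $T$ for the likelihood ratio statistic of the hypothesis that all $p$ slopes vanish in the probit model for $S_i$.

We also consider the penalized estimator
$$\hat\rho_{\rm pen}=\arg\max_\rho\big\{L(\rho)-3\hat\kappa\, n\hat v^2\rho^2\big\},\tag{2}$$
where $\hat\kappa$ and $\hat v$ replace $a$ by $\Phi^{-1}(m/n)$. It has no tuning parameter. Azzalini and Arellano-Valle (2013) penalized the related shape parameter of the skew-normal distribution to avoid infinite estimates. The purpose of (2) is closer to that of an adjusted profile likelihood (Cox and Reid 1987).

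## 4 Asymptotic results

Put $\varepsilon=(G+n^{-1/3})^{1/2}$. We use the following conditions.

**C1.** The units are independent and follow the model of Sect. 2. The covariates are $N_p(0,\Sigma)$, with $p\ge1$ and $\Sigma$ nonsingular, and are independent of the errors. The intercept $a$ is fixed, while all other parameters and $p$ may depend on $n$.

**C2.** $G\to0$, that is, $p/n\to0$ and $g\to0$.

**C3.** $\rho_0=O(\varepsilon)$.

No condition is placed on $\beta_0$, and no sparsity is assumed.

### 4.1 The profile likelihood

Define
$$D(\rho)=\kappa n\big\{2(g+\rho\rho_0)^3-(g+\rho^2)^3-g^3+3v^2\rho^2\big\}.\tag{3}$$

**Theorem 1 (Expansion).** *Assume C1–C3.*

*(i) For each $\delta\in(0,1)$ there is $c>0$ such that $\sup_{\delta\le|\rho|<1}L(\rho)\le L(0)-cn$ with probability tending to one.*

*(ii) There are random variables $U_1,U_2,U_3$ such that, for every sequence $\delta_n\to0$ and uniformly in $|\rho|\le\delta_n$,*
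$$L(\rho)-L(0)=U_1\rho+U_2\rho^2+U_3\rho^3+D(\rho)+o_p\{n|\rho|(\varepsilon+|\rho|)^5\}.$$
*If $\rho_0=0$, the remainder is $o_p\{n\rho^2(\varepsilon+|\rho|)^4\}$.*

*(iii) Along any subsequence on which $G/\varepsilon^2\to\omega$,*
$$(\kappa n)^{-1/2}(U_1/\varepsilon^2,\,U_2/\varepsilon,\,U_3)\xrightarrow{d}N\{0,\operatorname{diag}(6\omega^2,6\omega,2)\}.$$

Without its last term, (3) is maximized at $\rho_0$. That term is the net effect of overfitting, and it rewards every departure from zero. When $\rho_0=0$, the coefficient of $\rho^2$ in (3) is $3\kappa n(v^2-g^2)$. It changes sign when the noise in the fitted index equals the signal, that is, at $F_n=2$.

### 4.2 Testing for selection bias

**Theorem 2 (Likelihood ratio).** *Assume C1, C2 and $\rho_0=0$.*

*(i) Suppose that $(\kappa n)^{1/3}(g,v)$ has a finite limit $(\bar g,\bar v)$, and put $\bar G=\bar g+\bar v$. With $Z_1,Z_2,Z_3$ independent standard normal,*
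$$\mathrm{LR}\xrightarrow{d}2\max_{y\in\mathbb R}\Big\{\sqrt6\,\bar GZ_1y+\sqrt{6\bar G}\,Z_2y^2+\sqrt2\,Z_3y^3+3(\bar v^2-\bar g^2)y^2-3\bar gy^4-y^6\Big\}.$$
*In particular, $\mathrm{LR}\xrightarrow{d}\chi_1^2$ if $nG^3\to0$.*

*(ii) If $nG^3\to\infty$ and $F_n\to F\in(2,\infty]$, then*
$$\mathrm{LR}\xrightarrow{d}\frac{F}{F-2}\,\chi_1^2,$$
*where the factor is one for $F=\infty$.*

*(iii) If $nG^3\to\infty$ and $F_n\to F\in[1,2]$, then $\mathrm{LR}\to\infty$ in probability. Moreover,*
$$\frac{\mathrm{LR}}{nv^3}\xrightarrow{p}2\kappa(F+1)(2-F)^2,\qquad \frac{\hat\rho}{\sqrt v}\xrightarrow{d}\pm\sqrt{2-F},$$
*with each sign having probability one half.*

The condition $nG^3\to\infty$ holds whenever $p\gg n^{2/3}$. This exponent is sharp. For $g=0$, the statistic is asymptotically $\chi^2_1$ if $p=o(n^{2/3})$, is bounded in probability if $p=O(n^{2/3})$, and diverges if $n^{2/3}\ll p\ll n$.

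The irrelevant covariates are responsible for the failure. Suppose that $1<F\le2$ in part (iii) and that one covariate carries all the effects. If the other $p-1$ are removed, part (ii) applies with $F=\infty$ and the limit is $\chi_1^2$.

**Corollary 1 (A first-stage diagnostic).** *Under C1, C2 and $nG^3\to\infty$, we have $T/(pF_n)\xrightarrow{p}1$. In the setting of Theorem 2(ii), it follows that $(1-2p/T)\,\mathrm{LR}\xrightarrow{d}\chi_1^2$.*

The boundary $T=2p$ is the point at which AIC is indifferent between the full probit model and the model with only an intercept.

The two-step test (Heckman 1979; Melino 1982) keeps its level. If $\rho_0=0$, the selected outcomes follow a normal linear model given the covariates and the indicators. The ordinary $t$ statistic of the fitted Mills ratio therefore has an exact $t_{m-p-2}$ distribution whenever it is defined.

### 4.3 Estimation

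**Theorem 3 (Exaggeration and its removal).** *Assume C1–C3 and $nG^3\to\infty$.*

*(i) If $F_n\to F<\infty$ and $\rho_0/\sqrt v\to y_0>0$, then $\hat\rho/\sqrt v\xrightarrow{p}y_*>y_0$, where $y_*$ is the unique root in $(y_0,\infty)$ of*
$$y\{(F-1+y^2)^2-1\}=y_0(F-1+y_0y)^2.$$
*The case $y_0<0$ is symmetric.*

*(ii) For every sequence satisfying the assumptions, $\hat\rho_{\rm pen}-\rho_0=o_p(\sqrt G)$. This fails for some such sequence if the penalty in (2) is multiplied by any constant other than one.*

The error in $\hat\rho$ also reaches the estimates from which adaptive Lasso weights are formed.

**Corollary 2 (Outcome slopes).** *In the setting of Theorem 2(iii), let $\Sigma=I$ and let only the first covariate affect selection. The MLE of its outcome coefficient satisfies*
$$\frac{|\hat\beta_1-\beta_{01}|}{\sigma_0v}\xrightarrow{p}|\Lambda'(a)|\sqrt{(F-1)(2-F)}.$$

For $1<F<2$ this error has order $p/n\gg n^{-1/3}$. Least squares on the selected sample, with the same covariates, has error of order $n^{-1/2}$.

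## 5 Numerical illustration

Table 1 evaluates the limits in Theorem 2(ii) and (iii). The entries come from the formulas, and no simulation is involved.

**Table 1** Limiting size of the nominal 5% likelihood ratio test when $nG^3\to\infty$

| $F$ | $\le2$ | 2.5 | 3 | 4 | 6 | 10 | 20 | $\infty$ |
|---|---|---|---|---|---|---|---|---|
| Inflation factor | $\infty$ | 5 | 3 | 2 | 1.5 | 1.25 | 1.11 | 1 |
| Size | 1 | 0.38 | 0.26 | 0.17 | 0.11 | 0.08 | 0.06 | 0.05 |

These limits concern large data sets, because $\kappa$ is small. At $a=0$ we have $\kappa\approx0.00198$. With $g=0$ and $p/n=0.1$, the leading term $4\kappa nv^3$ of LR reaches the critical value 3.84 at about $n=125{,}000$. When $\kappa nG^3$ is moderate, Theorem 2(i) is the relevant limit.

## 6 Concluding remarks

With normal covariates and weak selection effects, irrelevant variables can create evidence of selection bias in a correctly specified Heckman model. They act as a negative ridge penalty on $\rho$. In this regime, $T/p$ indicates how far the likelihood ratio test can be trusted, and (2) cancels the leading distortion of the estimator.

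The value $F=2$ uses the fourth moment of a normal index and may change for other designs. We have not treated selection effects of fixed size or a fixed positive ratio $p/n$. Our results describe the full fit from which the adaptive Lasso starts, and we have not analysed the penalized solution computed from it. They do not conflict with the fixed-dimensional theory of Ogundimu (2022), and they do not apply to the ambulatory data, which have few covariates.

## Appendix

### A.1 Notation and preliminary lemmas

A linear change of covariates leaves $L$ and $T$ unchanged. We therefore take $\Sigma=I$ and $\gamma_0^Tx_i=a+\xi_{0i}$, where $\xi_{0i}=\sqrt g\,x_{i1}$.

Let $k=p+1$, let $X$ be the design matrix, and let $X_1$ contain its selected rows. Let $P$ be the projection onto the columns of $X_1$, and put $Q=I-P$. Products and powers of vectors are entrywise. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm F}$. The variable $Z$ is standard normal, and $\mathrm{He}_j$ is the $j$th Hermite polynomial. We repeatedly use
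$$\varepsilon\to0,\qquad n\varepsilon^6\ge1,\qquad k=O(n\varepsilon^2).$$

Put $\psi_j=\psi^{(j)}(a)$. We have $-1<\psi''<0<\psi'''$ (Sampford 1953) and $\psi''(x)=-\psi'(x)\{x+\psi'(x)\}$. Hence all derivatives of $\psi$ have polynomial growth, and
$$\psi_2=-\psi_1(a+\psi_1),\qquad \psi_3=-(\psi_1+a\psi_2+2\psi_1\psi_2),\qquad J=-\pi\psi''(a)-(1-\pi)\psi''(-a).\tag{4}$$

Taylor's theorem and concavity give the following fact.

**(N)** Suppose that a concave function has Hessian $-n\{\mathcal I+o(1)\}$, in operator norm, on a ball of radius $\delta$, where the eigenvalues of $\mathcal I$ are bounded away from zero and infinity. Suppose that its gradient $\nabla$ at the centre is $o(n\delta)$. Then the maximizer is displaced from the centre by $(n\mathcal I)^{-1}\nabla+o(|\nabla|/n)$, and the gain in value is $\{1+o(1)\}\nabla^T\mathcal I^{-1}\nabla/(2n)$.

**Lemma 1.** *(a) For fixed $\delta\in(0,1/2)$, with probability tending to one, $\|\sum_{i\in A}x_ix_i^T\|\le Cn\delta\log(1/\delta)$ for all sets $A$ of at most $\delta n$ units, where $C$ is an absolute constant. Consequently, $\|\sum c_ix_ix_i^T\|=o_p(n)$ uniformly over any family of uniformly bounded, possibly random, weights for which $n^{-1}\sum|c_i|=o_p(1)$ uniformly.*

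*(b) For bounded Lipschitz $f$, uniformly over vectors $d$ with zero intercept and $|d|\le2$,*
$$\Big\|n^{-1}{\sum}'f(d^Tx_i,x_{i1})x_ix_i^T-\pi E\{f(d^Tx_i,x_{i1})x_ix_i^T\}\Big\|=o_p(1).$$
*In particular, $\|X_1^TX_1/n-\pi I\|=o_p(1)$. Also $\|X^TX/n-I\|=o_p(1)$.*

*Proof.* The norm of a standard Gaussian $j\times p$ matrix exceeds $\sqrt j+\sqrt p+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek 2001). A union bound over at most $\exp\{n\delta\log(e/\delta)\}$ sets gives the first claim. If $n^{-1}\sum|c_i|\le\delta^2$, at most $\delta n$ weights exceed $\delta$ in absolute value. Together with the standard bound for $X^TX$, this gives the second claim.

For (b), replace $S_i$ by $I(a+u_{2i}>0)$, which is independent of $X$. This changes $o_p(n)$ terms, which is negligible by (a). For fixed $d$ and a fixed unit vector, Bernstein's inequality bounds the probability that the corresponding quadratic form deviates by $t$ by $2e^{-cnt^2}$, for small $t$. Nets of fixed mesh have $e^{O(k)}=e^{o(n)}$ points. Moving $d$ to a nearby net point changes the empirical matrix little by (a), and changes its expectation little by the Cauchy–Schwarz inequality. $\square$

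Let $l_S$ be the probit log-likelihood, let $\tilde\gamma$ be its maximizer, and put $\xi_i=\tilde\gamma^Tx_i-a$.

**Lemma 2.** *The estimate $\tilde\gamma$ exists with probability tending to one, and the following hold.*

*(a) Its intercept is $a+o_p(\varepsilon)$, its first slope is $\sqrt g+o_p(\varepsilon)$, and its slope vector has squared norm $G+o_p(\varepsilon^2)$. Also $T=nJG+o_p(n\varepsilon^2)$.*

*(b) $n^{-1}\sum|\xi_i/\varepsilon|^j=O_p(1)$ for every $j$.*

*(c) $\sum'\xi_i=o_p(n\varepsilon)$, and*
$${\sum}'\xi_i^2=\pi nG+o_p(n\varepsilon^2),\qquad {\sum}'(\xi_i^2-G)^2=2\pi nG^2+o_p(n\varepsilon^4),$$
$${\sum}'\xi_i\xi_{0i}=\pi ng+o_p(n\varepsilon^2),\qquad {\sum}'(\xi_i^2-G)(\xi_{0i}^2-g)=2\pi ng^2+o_p(n\varepsilon^4).$$

*(d) $|X_1^T(\xi^2-G)|=o_p(n\varepsilon^2)$ and $\|P\operatorname{diag}(\xi)X_1\|_{\rm F}=o_p(n\varepsilon^2)$.*

*Proof.* By Lemma 1 and (4), the Hessian of $l_S$ is $-n\{JI+o_p(1)\}$ uniformly on any shrinking ball about $(a,0,\dots,0)$. The first two coordinates of the score at $\gamma_0$ are $O_p(\sqrt n)$. Given all the $(x_{i1},S_i)$, the other $p-1$ coordinates are independent centred normal variables with common variance $nJ\{1+o_p(1)\}$. Fact (N) gives the claims about $\tilde\gamma$. Since $\Phi^{-1}(m/n)=a+o_p(\varepsilon)$, expanding $l_S$ about $\tilde\gamma$ gives the claim about $T$.

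For (b) we leave one unit out, as in El Karoui et al. (2013). Let $B$ be the ball of radius $2\varepsilon$ about $(a,0,\dots,0)$. Let $\gamma^{(i)}$ maximize over $B$ the probit log-likelihood without unit $i$, and put $\xi^{(i)}=x_i^T\gamma^{(i)}-a$. With probability tending to one, $\tilde\gamma\in B$ and $l_S$ is $nJ/2$-strongly concave on $B$. On this event the two optimality conditions give $|\tilde\gamma-\gamma^{(i)}|\le C|x_i|(1+|\xi^{(i)}|)/n$. Hence
$$|\xi_i|\le|\xi^{(i)}|+C|x_i|^2(1+|\xi^{(i)}|)/n.$$
Since $\gamma^{(i)}$ is independent of $x_i$, every $L^j$ norm of the right side is $O(\varepsilon)$.

Let $d$ be $\tilde\gamma/\varepsilon$ with its intercept replaced by zero. Then $\xi_i/\varepsilon=d^Tx_i+o_p(1)$ uniformly in $i$, with $|d|^2=G/\varepsilon^2+o_p(1)$ and $d_1=\sqrt g/\varepsilon+o_p(1)$. Apply Lemma 1(b) to truncated polynomials, and remove the truncation by (b). The leading entry of the matrix gives (c). Its first column gives the first part of (d), because $E[\{(d^Tx_i)^2-|d|^2\}x_i]=0$ for fixed $d$.

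Finally, write $\xi_i/\varepsilon=f(d^Tx_i)+\zeta_i$, where $f$ truncates at $\pm K$. By (b) and the Cauchy–Schwarz inequality,
$$\|P\operatorname{diag}(\zeta)X_1\|_{\rm F}^2\le\sum\zeta_i^2|x_i|^2\le nk\{o_p(1)+K^{-1/2}O_p(1)\}.$$
As $f$ is odd, $E\{f(d^Tx_i)x_ix_i^T\}$ has rank at most two. Lemma 1(b) then gives
$$\|P\operatorname{diag}(f)X_1\|_{\rm F}^2\le O_p(n^{-1})\|X_1^T\operatorname{diag}(f)X_1\|_{\rm F}^2=o_p(nk)+O_p(n).$$
Multiplying by $\varepsilon^2$ and letting $K\to\infty$ completes the proof of (d). $\square$

**Lemma 3.** *Given $(X,S)$, let $e$ be standard normal in $\mathbb R^m$. Put $y=Qe$, $\tau=\sqrt m/|y|$ and $w=\tau y$. Let $f$ be a polynomial.*

*(a) For every $j\ge1$, $n^{-1}\sum'|f(w_i)|^j=O_p(1)$ and $n^{-1}\sum'|f(w_i)-f(e_i)|^j=o_p(1)$.*

*(b) If the $c_i$ are functions of $(X,S)$ with $\sum'c_i^2=O_p(n)$, then $\sum'c_i\{f(w_i)-Ef(Z)\}=O_p(\sqrt n)$.*

*(c) $\sum'\xi_i(w_i^2-e_i^2)=o_p(\sqrt n\,\varepsilon)$ and $\sum'\{\mathrm{He}_3(w_i)-\mathrm{He}_3(e_i)\}=o_p(\sqrt n)$.*

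*(d) Uniformly in real $\alpha_1,\alpha_2$,*
$$\big|X_1^T\{\alpha_1\xi w+\alpha_2(w^2-1)\}\big|^2=\pi np(\alpha_1^2G+2\alpha_2^2)+o_p(n^2\varepsilon^2)(\alpha_1^2\varepsilon^2+\alpha_2^2).$$

*Proof.* We first show that the vector with entries $\nu_i=P_{ii}-k/m$ satisfies $|\nu|=o_p(1)$. Let $P^0$ project onto the first two columns of $X_1$, so that $\sum'(P^0_{ii})^2=O_p(1/n)$. Given $S$ and these columns, the remaining columns are standard Gaussian. Thus $P_{ii}=P_{ii}^0+(1-P_{ii}^0)B_i$, where $B_i$ is a beta variable with mean $(p-1)/(m-2)$ and variance $O(k/m^2)$, or zero if $p=1$. It follows that $|\nu|^2=O_p(k/n)$.

Part (a) follows from Hölder's inequality, since $\tau\to1$ in probability, $|y-e|^2=O_p(k)$, and each $y_i$ is conditionally normal with variance at most one.

For (b), it suffices to treat monomials. Put $y^\circ=\{m/(m-k)\}^{1/2}y$. Then $w=\{1+O_p(n^{-1/2})\}y^\circ$, so replacing $w$ by $y^\circ$ costs $O_p(\sqrt n)$. The conditional covariance of $y^\circ$ is eventually at most $2I$, and its diagonal entries are $1+O(|\nu_i|)$. The Gaussian Poincaré inequality bounds the conditional variance of the sum by $C\sum'c_i^2$. Its conditional mean is at most $C\sum'|c_i\nu_i|$ in absolute value.

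Put $H_{2i}=y_i^2-Q_{ii}$ and $H_{3i}=y_i^3-3Q_{ii}y_i$. For $j=2,3$, the vector $H_j-\mathrm{He}_j(e)$ is conditionally centred, with covariance entries $j!\{I(i=i')-Q_{ii'}^j\}$. Since $\sum_{i'}P_{ii'}^2=P_{ii}$, diagonal dominance gives
$$\operatorname{Cov}\{H_j-\mathrm{He}_j(e)\mid X,S\}\preceq 24\operatorname{diag}(P_{ii}).\tag{5}$$
Let $\bar H_2=O_p(n^{-1/2})$ be the average of the $H_{2i}$. As $\sum'y_i=0$,
$$w_i^2-1=\tau^2(H_{2i}-\nu_i-\bar H_2),\qquad {\sum}'\mathrm{He}_3(w_i)=\tau^3{\sum}'(H_{3i}-3\nu_iy_i).\tag{6}$$
Part (c) follows from (5), (6), Lemma 2(b,c) and $\sum'P_{ii}^2\le\sum'P_{ii}=k$.

For (d), Lemma 2(d) gives $X_1^T(\xi w)=\tau X_1^T(\xi e)+o_p(n\varepsilon^2)$. Since $\sum'P_{ii}|x_i|^2=O_p(\sqrt n\,k^{3/2})=o_p(n^2\varepsilon^2)$, equations (5) and (6) give $X_1^T(w^2-1)=\tau^2X_1^T(e^2-1)+o_p(n\varepsilon)$.

It remains to evaluate the Gram matrix of $X_1^T(\xi e/\varepsilon)$ and $X_1^T(e^2-1)$. Its conditional mean is diagonal, with entries $\sum'\xi_i^2|x_i|^2/\varepsilon^2$ and $2\sum'|x_i|^2$. By Lemma 2 and $E(|x_i|^2-p)^2=O(p)$, these equal $\pi npG/\varepsilon^2$ and $2\pi np$, up to $o_p(n^2\varepsilon^2)$. With $c_i=1+|\xi_i|/\varepsilon$, the conditional variance of each entry is at most
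$$C{\sum_{i,i'}}'c_i^2c_{i'}^2(x_i^Tx_{i'})^2\le C\|X_1\|^2{\sum}'c_i^4|x_i|^2=O_p(n^2k)=o_p(n^4\varepsilon^4).\qquad\square$$

### A.2 A reparametrization

We absorb the low-order effects of $\rho$ into the regression parameters. This device is standard at singular points; see Rotnitzky et al. (2000), Hallin and Ley (2014) and Song (2026). For scalars $\rho,\xi,w$, put $h=(1+\rho^2\psi_2)^{1/2}$ and
$$z=\rho(\psi_1+\psi_2\xi+\psi_3G/2)+hw,\tag{7}$$
$$r(\rho,\xi,w)=\log h-\frac{z^2-w^2}{2}+\psi(A)-\psi(a+\xi),\qquad A=\frac{a+\xi+\rho z}{\sqrt{1-\rho^2}}.$$
If $z$ is the standardized outcome error of a selected unit with index $a+\xi$, then $w$ has density $e^r\phi(w)$. For $|\rho|\le1/2$, direct differentiation gives
$$r|_{\rho=0}=0,\qquad \partial_\rho r|_{\rho=0}=w\{\Lambda(a+\xi)-\psi_1-\psi_2\xi-\psi_3G/2\},\tag{8}$$
$$r_{ww}=O(\rho^2),\qquad r_{\xi w}=O(|\rho|),\qquad r_{\xi\xi}=\psi''(A)-\psi''(a+\xi)+O(\rho^2).\tag{9}$$
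The bounds in (9) are uniform in $\xi$ and $w$.

Let $r_j$ be the term of degree $j$ in the Taylor expansion of $r$ in $(\rho,\xi,\sqrt G)$. Its coefficients are polynomials in $w$. Through degree three, $z=w+z_1+z_2+z_3$ and $A=a+A_1+A_2+A_3$, where
$$z_1=\rho\psi_1,\qquad z_2=\rho\psi_2\xi+\rho^2\psi_2w/2,\qquad z_3=\rho\psi_3G/2,$$
$$A_1=\xi+\rho w,\qquad A_2=\rho^2(\psi_1+a/2),\qquad A_3=\rho^2\xi(\psi_2+\tfrac12)+\rho^3w(\psi_2+1)/2.$$
Substituting and using (4), we find $r_0=r_1=0$, $r_2=\rho^2(\psi_2+a\psi_1+\psi_1^2)/2=0$, and
$$\begin{aligned}r_3&=-wz_3-z_1z_2+\psi_1A_3+\psi_2A_1A_2+\psi_3(A_1^3-\xi^3)/6\\&=\psi_3\Big\{\frac\rho2(\xi^2-G)w+\frac{\rho^2}2\xi\,\mathrm{He}_2(w)+\frac{\rho^3}6\mathrm{He}_3(w)\Big\}.\end{aligned}\tag{10}$$

The derivatives of $e^r\phi$ have locally uniform integrable bounds, so we may expand the identity $\int e^r\phi=1$. At $w=Z$ this gives
$$Er_3=Er_4=Er_5=0,\qquad Er_6=-\tfrac12Er_3^2=-\frac{\psi_3^2}{12}\Big\{\frac32\rho^2(\xi^2-G)^2+3\rho^4\xi^2+\rho^6\Big\}.\tag{11}$$

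All partial derivatives of $r$ have polynomial growth in $(\xi,w)$. Write $\mathcal R_j$ for a quantity bounded by $C(|\rho|+|\xi|+\sqrt G)^j(1+|\xi|+|w|)^C$. Let $r_j^+$ be the part of $r_j$ divisible by $\rho^2$. Taylor's theorem, applied after extracting a factor $\rho^2$ or $\rho$, gives
$$r=\rho\,\partial_\rho r|_{\rho=0}+\sum_{j=3}^6r_j^++\rho^2\mathcal R_5,\qquad r_\xi=\partial_\xi(r_3+r_4)+\rho\mathcal R_3,\qquad r_w=\partial_wr_3+\rho\mathcal R_3.\tag{12}$$
By (8), $r_j-r_j^+$ is a multiple of $w$, so $Er_j^+=Er_j$.

### A.3 Proof of Theorem 1(ii) and (iii)

Put $s=\varepsilon+|\rho|$. All bounds below are uniform in $|\rho|\le\delta_n$.

**Step 1. Coordinates.** Let $\tilde\beta$ be the least squares estimate on the selected sample. Let $\tilde\sigma^2$ be its mean squared residual, and let $\hat w$ be the residual vector divided by $\tilde\sigma$. Thus $|\hat w|^2=m$ and $X_1^T\hat w=0$.

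Write $\gamma=\tilde\gamma+\theta$. Define $b$ and $\lambda>0$ by requiring that $z_i$ in (1) equal (7) evaluated at $(\xi_i+\theta^Tx_i,\ \lambda\hat w_i+b^Tx_i)$. For fixed $\rho$, this is an affine bijection between $(\gamma,\beta/\sigma,1/\sigma)$ and $(\theta,b,\lambda)$, with $1/\sigma=h\lambda/\tilde\sigma$. Up to a constant,
$$l=l_S(\tilde\gamma+\theta)+m\log\lambda-\tfrac12|\lambda\hat w+X_1b|^2+{\sum}'r(\rho,\xi_i+\theta^Tx_i,\lambda\hat w_i+b^Tx_i).$$

The first three terms are maximized at $(0,0,1)$, where they give $L(0)$. Consider the ball of radius $\delta_n+\varepsilon$ about this point. On it, the mean squares of $A_i-a$ and $\xi_i+\theta^Tx_i$ are uniformly $o_p(1)$. By (9) and Lemma 1, the last term has Hessian $o_p(n)$. Hence the Hessian of $l$ is $-n\{\mathcal I+o_p(1)\}$, with $\mathcal I=\operatorname{diag}(JI_k,\pi I_k,2\pi)$.

At the centre, the last term has value and gradient
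$$R(\hat w)={\sum}'r(\rho,\xi_i,\hat w_i),\qquad \nabla(\hat w)=(X_1^Tr_\xi,\ X_1^Tr_w,\ \hat w^Tr_w).$$
Steps 2 and 3 show that $|\nabla(\hat w)|=O_p(n|\rho|s^2)$. Fact (N) then gives
$$L(\rho)-L(0)=R(\hat w)+\frac{\nabla(\hat w)^T\mathcal I^{-1}\nabla(\hat w)}{2n}+o_p(n\rho^2s^4).\tag{13}$$
It also shows that the maximizing $(\theta,b,\lambda-1)$ is $O_p(|\rho|s^2)$.

**Step 2. Gaussian residuals.** We evaluate $R$ and $\nabla$ at the vector $w$ of Lemma 3. If $\rho_0=0$, then $\hat w=w$, with $e$ the vector of selected outcome errors. Define
$$U_1={\sum}'\Lambda(a+\xi_i)w_i,\qquad U_2=\frac{\psi_3}2{\sum}'\xi_i\mathrm{He}_2(w_i),\qquad U_3=\frac{\psi_3}6{\sum}'\mathrm{He}_3(w_i).$$

Since $w$ is orthogonal to $1$ and $\xi$, the first term of the expansion of $r$ in (12) sums to $U_1\rho$. The term $r_3^+$ sums to $U_2\rho^2+U_3\rho^3$. By Lemma 3(b), replacing the polynomials in $w_i$ that occur in $r_4^+,r_5^+,r_6^+$ by their normal means costs $O_p(\sqrt n\rho^2s^2)=o_p(n\rho^2s^4)$. The remainder sums to $O_p(n\rho^2s^5)$. Thus (11) and Lemma 2(c) give
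$$R(w)=\sum_{j=1}^3U_j\rho^j-\kappa n(3G^2\rho^2+3G\rho^4+\rho^6)+o_p(n\rho^2s^4).\tag{14}$$

For the gradient, note that
$$\partial_\xi r_3=\psi_3\{\rho\xi w+\rho^2(w^2-1)/2\},\qquad \partial_wr_3=\psi_3\{\rho(\xi^2-G)/2+\rho^2\xi w+\rho^3(w^2-1)/2\}.$$
The remainders $\rho\mathcal R_3$ contribute $O_p(n|\rho|s^3)$ to $\nabla(w)$.

The term $\partial_\xi r_4$ consists of monomials of degree three, divisible by $\rho$, with coefficients $f(w)$ satisfying $Ef(Z)=0$. Lemma 3(a) gives $X_1^T\{\xi^jf(w)\}=X_1^T\{\xi^jf(e)\}+o_p(n\varepsilon^j)$. The first term on the right has conditional mean square $O_p(nk\varepsilon^{2j})$. Hence $X_1^T\partial_\xi r_4=o_p(n|\rho|s^2)$, and Lemma 3(d) yields
$$\frac{|X_1^Tr_\xi|^2}{2nJ}=\kappa nv(6G\rho^2+3\rho^4)+o_p(n\rho^2s^4).\tag{15}$$
Lemmas 2(d) and 3(d) give the first of the following bounds, and Lemmas 2(c) and 3(b) give the second:
$$|X_1^Tr_w|=o_p(n|\rho|s^2),\qquad w^Tr_w=o_p(n|\rho|s^2).\tag{16}$$

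Since $G=g+v$, the deterministic terms in (14) and (15) add to
$$\kappa n\{3(v^2-g^2)\rho^2-3g\rho^4-\rho^6\}.$$
This is (3) with $\rho_0=0$. By (13), part (ii) is proved in that case.

**Step 3. Local alternatives.** For a selected unit, define $e_i'$ by setting $z=u_{1i}$ and $w=e_i'$ in (7), with $(\rho,\xi,G)$ replaced by $(\rho_0,\xi_{0i},g)$. Then $\hat w=\sqrt m\,Qe'/|Qe'|$. Given $(X,S)$, the $e'_i$ are independent with densities $e^r\phi$, where $r$ is evaluated at the same arguments. Expectations in this step are conditional on $(X,S)$, and $M_i$ denotes a bound of the form $C(1+|x_{i1}|)^C$.

The cumulant generating function of $u_{1i}$ is $t^2/2+\psi(a+\xi_{0i}+\rho_0t)-\psi(a+\xi_{0i})$. So each moment of $e_i'$ is bounded by some $M_i$, and, up to $O(\varepsilon^4M_i)$,
$$Ee_i'=\psi_3\rho_0(\xi_{0i}^2-g)/2,\qquad E\,\mathrm{He}_2(e_i')=\psi_3\rho_0^2\xi_{0i},\qquad E\,\mathrm{He}_3(e_i')=\psi_3\rho_0^3.\tag{17}$$

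For a law with density $e^r\phi$, the inequalities of Talagrand (1996) and Gross (1975) state that its squared Wasserstein-2 distance from $N(0,1)$ is at most $2Er$, and that $2Er\le Er_w^2$. By (10) and (12), the quantile coupling therefore gives independent standard normal $e_i$ such that $q_i=e_i'-e_i$ satisfies $Eq_i^2\le\varepsilon^6M_i$.

Hölder's inequality gives $E\{q_i^2(1+|e_i|+|q_i|)\}\le\varepsilon^{9/2}M_i$. Expanding $\mathrm{He}_j(e_i+q_i)$ in (17), we obtain, up to $O(\varepsilon^4M_i)$,
$$Eq_i=\psi_3\rho_0(\xi_{0i}^2-g)/2,\qquad Ee_iq_i=\psi_3\rho_0^2\xi_{0i}/2,\qquad E(e_i^2-1)q_i=\psi_3\rho_0^3/3.\tag{18}$$
The second moments of these three variables are at most $\varepsilon^3M_i$.

Form $w$ from this $e$, and put $\Delta=\hat w-w$. Then
$$\Delta=\{1+o_p(1)\}Qq+O_p(\varepsilon^3)w,\qquad |\Delta|=O_p(\sqrt n\,\varepsilon^3),$$
where the two coefficients are scalars. By (9) and $|r_w|=O_p(\sqrt n|\rho|s^2)$, we have $\nabla(\hat w)-\nabla(w)=o_p(n|\rho|s^2)$. By (9) and (16),
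$$R(\hat w)-R(w)=r_w^T\Delta+O(\rho^2|\Delta|^2)=r_w^Tq+o_p(n|\rho|s^5).$$

By (12) and Lemma 3(a), we may replace $r_w$ in the last expression by $\partial_wr_3$ evaluated at $e$. The resulting sum has conditional fluctuation $O_p(\sqrt n\,\varepsilon^{3/2}|\rho|s^2)=o_p(n|\rho|s^5)$. By (18) and Lemma 2(c), its conditional mean is, to the same accuracy,
$$\pi n\psi_3^2\Big(\frac{\rho\rho_0g^2}2+\frac{\rho^2\rho_0^2g}2+\frac{\rho^3\rho_0^3}6\Big)=2\kappa n\{(g+\rho\rho_0)^3-g^3\}.$$
Adding this to the result of Step 2 gives (3) and proves (ii).

**Step 4. The coefficients.** Taylor expansion and Lemma 2(d) give $Q\Lambda(a+\xi)=\psi_3(\xi^2-G)/2+o_p(\sqrt n\,\varepsilon^2)$ in Euclidean norm. The error is a function of $(X,S)$, so
$$U_1=\frac{\psi_3}2{\sum}'(\xi_i^2-G)e_i+o_p(\sqrt n\,\varepsilon^2).$$
Lemma 3(c) allows $w$ to be replaced by $e$ in $U_2$ and $U_3$. The three resulting sums have conditionally independent summands and are uncorrelated, by the orthogonality of Hermite polynomials. Lemma 2(b,c) and Lyapunov's theorem prove (iii). $\square$

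### A.4 Proof of Theorem 1(i)

Now use the coordinates $z_i=\lambda\hat w_i+b^Tx_i$, and drop the constant $-m\log\tilde\sigma$. For $t\ge1$ and $|\rho|\le1$, let $l_{t,\rho}$ be (1) with $t$ in place of $(1-\rho^2)^{-1/2}$. Its population version with zero slopes is
$$M_{t,\rho}(\eta,b,\lambda)=(1-\pi)\psi(-\eta)+\pi E\Big[\log\lambda-\tfrac12(\lambda Z+b)^2+\psi\{t(\eta+\rho(\lambda Z+b))\}\Big].$$
This function is strictly concave. It tends to $-\infty$ as $\lambda\to0$ or $|(\eta,b,\lambda)|\to\infty$, uniformly in $(t,\rho)$. Its maximizer and its maximum $M^*(t,\rho)$ are therefore continuous in $(t,\rho)$.

We claim that, uniformly on compact sets of $(t,\rho)$,
$$\sup l_{t,\rho}=nM^*(t,\rho)+o_p(n).\tag{19}$$
Evaluate $l_{t,\rho}$ at the population maximizer, with zero slopes. Since $|\hat w-e|=o_p(\sqrt n)$ and $\psi'$ is Lipschitz, replacing $\hat w$ by $e$ changes the value and gradient by $o_p(n)$. Given $(X,S)$, the remaining fluctuations are $O_p(\sqrt{nk})$. Lemma 1(b) then shows that the value is $nM^*+o_p(n)$ and the gradient is $o_p(n)$. These statements are uniform because, on compact sets, the value and gradient are Lipschitz in the five scalar arguments with constant $O_p(n)$.

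On the unit ball about this point, $l_{t,\rho}$ is $cn$-strongly concave with probability tending to one. Indeed, the term $-\sum'z_i^2/2$ supplies the curvature in $(b,\lambda)$, and the last term is concave. The unselected units supply the curvature in $\gamma$. All but an arbitrarily small fraction of their indices are bounded, and that fraction can be discarded by Lemma 1(a). This proves (19).

For $t=t(\rho)=(1-\rho^2)^{-1/2}$, the difference $M^*(1,0)-M^*(t,\rho)$ is an attained minimum of Kullback–Leibler divergences. They are taken from the law in which $S$ is Bernoulli$(\pi)$ and the observed outcome is $N(0,1)$. For $\rho\ne0$ this minimum is positive, since the observed outcome in the model has third cumulant $\rho^3\psi'''(\eta)/\lambda^3\neq0$. By continuity, (i) holds on every compact subset of $\{0<|\rho|<1\}$.

It remains to treat the boundary. On compact sets of $(\eta,b,\lambda)$, the probability that $\eta+\rho(\lambda Z+b)<-1$ is bounded away from zero for $|\rho|\ge1/2$. With the uniform decay noted above, this gives $\sup_{|\rho|\ge1/2}M^*(t,\rho)\to-\infty$ as $t\to\infty$. Choose $\bar t\ge2$ for which this supremum is below $M^*(1,0)-2$. For $t\ge\bar t$ and every real $x$, we have $\psi(tx)\le\psi(\bar tx)+\log2$. Hence, whenever $t(\rho)\ge\bar t$,
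$$L(\rho)\le\sup l_{\bar t,\rho}+n\log 2\le L(0)-n+o_p(n),$$
uniformly, by (19). $\square$

### A.5 Proofs of Theorems 2 and 3 and the corollaries

By Theorem 1(i), we can choose $\delta_n\to0$, with $\delta_n/\varepsilon\to\infty$, such that $\sup_{|\rho|\ge\delta_n}L(\rho)<L(0)$ with probability tending to one. Step 1 shows that $L$ is continuous on $[-\delta_n,\delta_n]$, so the maximizers exist with probability tending to one.

For $|\rho|$ larger than a sufficiently large multiple of $\varepsilon$, the term $-\kappa n\rho^6$ dominates the expansion in Theorem 1(ii). Both $\hat\rho$ and $\hat\rho_{\rm pen}$ are therefore $O_p(\varepsilon)$. On this scale the expansion is locally uniform, so maxima converge and maximizers approach the maximizers of the limit.

**Theorem 2.** For (i), put $\rho=y(\kappa n)^{-1/6}$ and apply Theorem 1(ii,iii). If $\bar G=0$, the limit is $2\max_y(\sqrt2Z_3y^3-y^6)=Z_3^2$.

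If $nG^3\to\infty$, then $\varepsilon^2\sim G$ and $U_2\rho^2+U_3\rho^3=O_p(\sqrt n\rho^2s)=o_p(n\rho^2s^4)$. Thus
$$L(\rho)-L(0)=U_1\rho-\kappa n\{3(g^2-v^2)\rho^2+3g\rho^4+\rho^6\}+o_p(n\rho^2s^4),\tag{20}$$
where $U_1/(6\kappa nG^2)^{1/2}\xrightarrow{d}N(0,1)$.

If $F>2$, the expression in braces is at least $c\rho^2s^4$. Hence $\hat\rho=O_p(n^{-1/2}G^{-1})=o_p(\varepsilon)$, and (20) is asymptotically quadratic on this scale. Therefore
$$\mathrm{LR}=\frac{U_1^2}{6\kappa n(g^2-v^2)}+o_p(1),\qquad \frac{G^2}{g^2-v^2}=\frac{F_n}{F_n-2},$$
which proves (ii).

If $F\le2$, put $f=F-1$ and $\rho=y\sqrt v$. Divided by $\kappa nv^3$, expression (20) converges to $3(1-f^2)y^2-3fy^4-y^6$. This is maximized exactly at $y^2=1-f$, with value $(1-f)^2(2+f)$. Reversing the signs of the outcome errors preserves the law of the data and turns $L(\rho)$ into $L(-\rho)$. So the two signs of $\hat\rho$ are equally likely.

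These limits give the divergence of LR for $F<2$. For $F=2$, evaluate (20) at $\rho=K\operatorname{sign}(U_1)/(\sqrt nG)$. This gives $\mathrm{LR}\ge2K|U_1|/(\sqrt nG)+o_p(1)$ for every fixed $K$, so LR again diverges. $\square$

**Theorem 3.** For (i), put $f=F-1$. On the scale $\rho=y\sqrt v$, the limit criterion is, up to a constant,
$$N(y)=2(f+y_0y)^3-(f+y^2)^3+3y^2.$$
Since $N(y)>N(-y)$ for $y>0$, its maximizers are nonnegative. For $y>0$,
$$\frac{N'(y)}{6y(f+y^2)^2}=\frac{y_0(f+y_0y)^2}{y(f+y^2)^2}+\frac1{(f+y^2)^2}-1.$$
This is positive on $(0,y_0]$. For $y\ge y_0$, the logarithmic derivative of the first term is negative, because $y_0/(f+y_0y)\le y/(f+y^2)$. The whole expression thus decreases strictly to $-1$ on $[y_0,\infty)$. It has a single zero $y_*>y_0$, which proves (i).

For (ii), pass to a subsequence on which $g/G\to f$ and $\rho_0/\sqrt G\to y_0$, and put $\rho=y\sqrt G$. Since $\Phi^{-1}(m/n)\to a$ in probability, the penalty cancels the last term of (3). The limit criterion is $2(f+y_0y)^3-(f+y^2)^3$, up to a constant. The Cauchy–Schwarz and arithmetic–geometric mean inequalities give
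$$2(f+y_0y)^3\le(f+y_0^2)^3+(f+y^2)^3,$$
with equality only at $y=y_0$. So $y_0$ is the unique maximizer.

Finally, multiply the penalty by $c\ne1$ and take a sequence with $g=0$ and $y_0\ne0$. The limit criterion gains the term $3(1-c)y^2$. Its derivative at $y_0$ is then nonzero, so $y_0$ is not a maximizer. $\square$

**Corollaries.** Corollary 1 follows from Lemma 2(a) and Theorem 2(ii).

For Corollary 2, Step 1 gives $(\theta,b,\lambda-1)=O_p(\varepsilon^3)$ at the MLE, and hence $\hat\sigma/\sigma_0\to1$ in probability. Comparing the coefficients of $x_{i1}$ in (7), and using Lemma 2(a),
$$\hat\beta_1-\tilde\beta_1=-\hat\sigma\{\hat\rho\psi_2\tilde\gamma_1+O_p(\varepsilon^3)\}=-\sigma_0\psi_2\hat\rho\sqrt g+o_p(\sigma_0v).$$
Since $\rho_0=0$, we have $\tilde\beta_1-\beta_{01}=O_p(\sigma_0n^{-1/2})=o_p(\sigma_0v)$. Theorem 2(iii) and $g/v\to F-1$ complete the proof. $\square$
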